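# Sequential Extrapolation with Degeneracy-Independent Order in Problems of Analytic Convex Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

The article deals with convex programming problems in $n$ variables that have a solution and whose functions are real analytic on an open convex set. No constraint qualification, uniqueness, second-order condition or error bound is assumed. We construct a deterministic method which, in exact arithmetic, comes within distance $\varepsilon$ of a solution after at most $900\,n\log_2\log_2(1/\varepsilon)+C$ evaluations of the functions and their gradients. The degeneracy of the problem affects only the additive constant $C$, for which no estimate is given. Thus the asymptotic cost is, up to an absolute factor, that of the finite-difference Newton method on a regular problem. We also prove that no deterministic method can improve the leading term by more than a factor $O(\log n)$.

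**Keywords:** convex programming problem. Degenerate solution. Modified Lagrange function. Sequential extrapolation. Order of convergence.

## 1. Introduction

The subject of this article is the rate at which one can solve problems of the form

$$f_0(x)\to\min,\qquad\textit{subject to}\quad f_i(x)\le 0\ \ \forall i=\overline{1,m},\quad x\in\Omega, \tag{1.1}$$

where

- $\Omega$ is an open convex subset of the Euclidean space $E^n$,
- the functions $f_0,\dots,f_m$ are convex and real analytic on $\Omega$,
- the set $S$ of solutions is not empty.

Sign conditions and linear equations may be included among the constraints. The optimal value is denoted by $f^*$. A *call* at a point $x$ returns the values and gradients of all $f_i$, or reports that $x\notin\Omega$. Arithmetic, including exponentials and powers, is exact.

Umnov and Umnov [1] regularize the optimality conditions by feedback functions. They then remove the regularization by repeated linear extrapolation, with a separate parameter for each variable. Their setting admits non-unique solutions and singular Hessians, and they leave the efficiency of the procedure open. On degenerate problems it may converge only linearly (Problem 1 below). This raises the question whether degeneracy has to slow down convergence at all.

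The known fast methods either restrict the degeneracy or pay for it. Stabilized and regularized Newton methods need a second-order condition or an error bound [2], whose Hölder exponent must not be too small [3]. Tensor methods with derivatives of order $k$ have order $k/(p-1)$ on functions that are uniformly convex of degree $p<k+1$ [4, 5]. Deflation also uses derivatives whose order grows with the singularity [6]. Methods based on fractional power expansions of a path go back to [7]. Superlinear path-following results have recently been obtained for polynomial systems of corank one [8] and, under a regularity condition on the predictor, for semidefinite programs [9].

We prove (Theorem 5.1) that one method solves every problem (1.1) to distance $\varepsilon$ with

$$900\,n\log_2\log_2(1/\varepsilon)+C \tag{1.2}$$

calls, where $C$ depends on the problem. In other words, it converges R-quadratically at $O(n)$ gradient evaluations per step. We know of no earlier bound of this kind with a leading term independent of the degeneracy, even for $m=0$. Theorem 5.2 shows that a coefficient of order $n/\log n$ is already necessary for strongly convex functions.

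The method takes from [1] the use of a modified Lagrange function and of a vector of extrapolation parameters, but it extrapolates along straight lines instead of the saddle trajectory. Several other ingredients are known:

- facial reduction [10] and the exponential Lagrange function [11];
- Schulz's description of a convex function near a point of finite type [12], which underlies Lemma 2.1;
- the location of a zero of order $p$ through the derivative of order $p-1$, familiar from the Tschirnhaus transformation.

The new points are that this derivative can be estimated from seven gradients whatever $p$ is, and that convexity damps the interaction between directions of different orders (Lemmas 3.2, 4.1 and 4.3).

## 2. Modified Lagrange functions for degenerate problems of convex programming

We first describe one stage of a reduction of (1.1). Let $D\subseteq E^d$ be open and convex, and let $c\in D$. Let $g_i$, $i\in J=\{i_0\}\cup J'$, be convex analytic functions on $D$, where $J'$ does not contain $i_0$ and may be empty. Assume the following.

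2-1°. All $g_i$ vanish at $c$, and at least one of them is not identically zero.

2-2°. $\nabla g_{i_0}(c)+\sum_{i\in J'}\lambda_i^*\nabla g_i(c)=0$ for some $\lambda_i^*>0$.

2-3°. The gradients $\nabla g_i(c)$, $i\in J'$, are linearly independent.

The feedback function $\ln s$ of [1] corresponds to the exponential penalty. We use the modified Lagrange function built from this penalty:

$$U(u,\lambda)=g_{i_0}(u)+\sum_{i\in J'}\lambda_i\big(e^{g_i(u)}-1\big),\qquad \Phi(u)=U(u,\lambda^*). \tag{2.1}$$

Suppose that a point $u^*$, a basis $e_1,\dots,e_d$ and *orders*

$$2\le p_1\le\dots\le p_r<\infty=p_{r+1}=\dots=p_d$$

are given. We introduce coordinates by $u=u^*+\sum\zeta_je_j$ and put $w_j=1/p_j$. The *weight* of a monomial $\zeta^\alpha$ is $\sum\alpha_jw_j$. A *class* is the set of all indices with a given finite order. The coefficient of $t^k$ in the Taylor series of $\psi(t)$ is denoted by $[t^k]\psi$.

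**Lemma 2.1.** 1) The set $\{u\in D: g_i(u)\le0\ \forall i\in J\}$ equals $D\cap A$, where $A$ is an affine subspace of codimension $r\ge1$.

2) There are a point $u^*\in A$ arbitrarily close to $c$, a basis whose last $d-r$ vectors span $A-u^*$, and even orders $p_1,\dots,p_r$ with the following properties.

a) The function $U$ has the form

$$U(u,\lambda)=\Theta(u)+\sum_{i\in J'}(\lambda_i-\lambda_i^*)\,\ell_i(u-u^*),\qquad \Theta=R_{i_0}+\sum_{i\in J'}\lambda_iR_i. \tag{2.2}$$

Here the $R_i$ are convex, and their Taylor series contain only monomials of weight at least 1.

b) The linear forms $\ell_i$, $i\in J'$, are independent and involve only coordinates of order 2.

c) For each class $I$, of order $p$, the matrix $\big([t^{p-1}]\langle\nabla\Phi(u^*+te_i),e_j\rangle\big)_{i,j\in I}$ is nonsingular.

d) Rational points are dense in $Z=u^*+\operatorname{span}\{e_1,\dots,e_r\}$ and in each set $B_j=e_j+\operatorname{span}\{e_k:p_k<p_j\}$.

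**Proof.**

1) The convex function $L=g_{i_0}+\sum\lambda_i^*g_i$ is non-negative by 2-1° and 2-2°, and

$$\Phi=L+\sum_{i\in J'}\lambda_i^*\big(e^{g_i}-1-g_i\big). \tag{2.3}$$

Hence the conditions "all $g_i\le0$", "all $g_i=0$" and "$\Phi=0$" define the same convex set. An analytic function that vanishes on a segment vanishes on the whole intersection of its line with $D$. So this set is $D\cap A$ with $A$ affine, and $A\ne E^d$ by 2-1°.

2) Choose a subspace $Y$ complementary to $A-c$ and spanned by $r$ standard coordinate vectors. Choose $u^*\in A$ near $c$ whose other $d-r$ standard coordinates are rational and at which 2-3° still holds. Let $e_{r+1},\dots,e_d\in A-c$ be congruent modulo $Y$ to the other standard coordinate vectors.

For $y\in Y\setminus\{0\}$, the function $\Phi(u^*+ty)$ vanishes at $t=0$ to a finite even order. Since $\Phi$ is convex and non-negative, the sets

$$V_p=\{y\in Y:\Phi(u^*+ty)=O(|t|^p)\}$$

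are subspaces. Let $Y_p$ be a complement of $V_{p+1}$ in $V_p$. The form $\varphi(y)=[t^p]\Phi(u^*+ty)$ is positive on $Y_p\setminus\{0\}$.

In the compact set $\{y\in Y_p:\varphi(y)\le1\}$ choose a basis of $Y_p$ with the largest absolute determinant, and give its vectors the order $p$. Each such vector $e_i$ maximizes the $i$-th coordinate on this set. The Lagrange rule and Euler's identity give $D\varphi(e_i)[e_j]=p$ for $i=j$ and $0$ otherwise. These numbers are the entries of the matrix in c).

Now take rational vectors $b_j\in Y$ close to $e_j$, $j\le r$. Replace $e_j$ by the unique vector of $V_{p_j}$ in $b_j+\operatorname{span}\{b_k:p_k<p_j\}$. The change is small, so c) persists, and d) now holds.

3) By convexity,

$$0\le\Phi(u)\le\frac1d\sum_j\Phi(u^*+d\zeta_je_j)\le C\sum_{j\le r}|\zeta_j|^{p_j}$$

near $u^*$. Write each of the convex functions $g_{i_0}$ and $e^{g_i}-1$ as $\ell_i(u-u^*)+R_i(u)$, where $\ell_i$ is its differential at $u^*$. Then $R_i\ge0$. Since $\nabla\Phi(u^*)=0$, we have $\Phi=R_{i_0}+\sum\lambda_i^*R_i$, and (2.2) holds.

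Thus $0\le R_i\le C\Phi$. Substituting $s^{w_j}\zeta_j$ for $\zeta_j$ and letting $s\to+0$ shows that $R_i$ has no terms of weight less than 1.

Finally, (2.3) gives $g_i^2\le C\Phi$ near $u^*$ for $i\in J'$. Hence $\ell_i(e_j)=0$ when $p_j>2$. Together with 2-3°, this is b). ∎

We now apply the lemma repeatedly to the functions $g_0=f_0-f^*$ and $g_i=f_i$, $i\ge1$.

**Lemma 2.2.** There are $q\ge0$, injective affine maps $\pi_s:E^{d_s}\to E^n$, $s=\overline{0,q}$, and index sets $J_s$, $s<q$, with the following properties.

1) $\pi_0(u)=x^0+u$ with rational $x^0$.

2) The functions $g_i\circ\pi_s$, $i\in J_s$, satisfy 2-1°–2-3°, with $i_0=0$ whenever $0\in J_s$. With the objects given for them by Lemma 2.1, we have $d_{s+1}=d_s-r$ and

$$\pi_{s+1}(y)=\pi_s\Big(u^*+\sum_{j}y_je_{r+j}\Big). \tag{2.4}$$

3) $\pi_q(0)\in S$.

**Proof.** Fix $c$ in the relative interior of $S$. Suppose that the image $A_s$ of $\pi_s$ contains $S$. Consider the indices $i$ for which $g_i(c)=0$ and $g_i\not\equiv0$ on $A_s\cap\Omega$, and the gradients of the corresponding functions $g_i\circ\pi_s$ at $\pi_s^{-1}(c)$.

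If the convex hull of these gradients does not contain zero, then all these functions decrease along some direction in $A_s$. So $S$ has interior points relative to $A_s$, and $c$ is one of them. We stop with $q=s$.

Otherwise let $J_s$ be a minimal set of indices whose gradients have zero in their convex hull. All coefficients of this convex combination are positive. A second, non-proportional linear relation could be used to remove one index, so any $|J_s|-1$ of the gradients are independent. Thus 2-1°–2-3° hold for any choice of $i_0\in J_s$. By Lemma 2.1, the image of (2.4) contains $S$ and has smaller dimension than $A_s$. Hence the process stops.

If $q\ge1$, take $u^*$ at the last stage so close to $\pi_{q-1}^{-1}(c)$ that $\pi_q(0)\in S$. If $q=0$, take a rational $x^0\in S$. ∎

The unknown number $f^*$ enters (2.1) only as an additive constant. So, when $\pi_s$ is known, one call gives the full gradient of $U$.

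## 3. Properties of the modified Lagrange function near a solution

In this section and the next we fix one stage and use the notation of Lemma 2.1. The number $\delta>0$ is small. Constants in $O(\cdot)$ may depend on the problem and on the constants in the hypotheses, but not on $\delta$. The multipliers stay in a small neighbourhood of $\lambda^*$, so $\Theta$ is convex.

We use the following terms.

- A point $u\in Z$ has *level* $\delta$ if $\zeta_k=O(\delta^{w_k})$ for $k\le r$.
- Let $w$ be one of the numbers $w_j$. A vector $y=\sum y_ke_k$ has *weight* $w$ (at level $\delta$) if $y_k=O(\delta^{w_k-w})$ for $w_k\ge w$ and $y_k=0$ for $w_k<w$.
- A *frame* is a basis $v$ with $v_j\in B_j$ for all $j$. It has level $\delta$ if each $v_j$ has weight $w_j$.
- A *state* $(u,\lambda,v)$ has level $\delta$ if the point $u$ and the frame $v$ do, and $\lambda-\lambda^*=O(\delta^{1/2})$.

For a frame of level $\delta$ we have $v_j\to e_j$ as $\delta\to0$. Moreover, the bases $(\delta^{w_j}v_j)$ and $(\delta^{w_j}e_j)$ are related by a bounded unitriangular matrix, whose inverse is therefore bounded too.

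For a vector $y$ of weight $w=1/p>0$ put

$$G(u,y)=[t^{p-1}]\,\Theta(u+ty),\qquad H(u,y)=[t^{p-1}]\,\nabla\Theta(u+ty)=\nabla_uG(u,y).$$

The equations $G=0$ will locate the point, and the vectors $H$ will locate the frame.

**Lemma 3.1.** Let $u$ have level $\delta$, and let $y,y',y''$ have weights $w=1/p>0$, $w'$, $w''$.

1) On a complex disc $|t|\le t_0$ independent of $\delta$,

$$\begin{aligned}D\Theta(u+ty)[y']&=O\big((|t|+\delta^w)^{p(1-w')}\big),\\ D^2\Theta(u+ty)[y',y'']&=O\big((|t|+\delta^w)^{p(1-w'-w'')}\big).\end{aligned} \tag{3.1}$$

If $\lambda-\lambda^*=O(\delta^{1/2})$, the first estimate also holds for $U(\cdot,\lambda)$.

2) For fixed $k$, the coefficients of $t^k$ in (3.1) are bounded. They are also $O(\delta^{1-kw-w'})$ and $O(\delta^{1-kw-w'-w''})$ respectively. In particular,

$$G=O(\delta^w),\qquad\langle H,y'\rangle=O(\delta^{w-w'}),\qquad D_yG[y']=O\big(\min\{1,\delta^{2w-w'}\}\big). \tag{3.2}$$

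**Proof.**

1) Put $h=(|t|+\delta^w)^p\ge\delta$. The $k$-th coordinate of $u+ty$ is $O(h^{w_k})$ for $k\le r$ and zero for $k>r$. By Lemma 2.1 a), at this point

$$\partial_k\Theta=O(h^{1-w_k}),\qquad\partial_k\partial_l\Theta=O(h^{1-w_k-w_l}).$$

The coordinates of $y'$ are $O(h^{w_k-w'})$, and similarly for $y''$. This gives (3.1). By Lemma 2.1 b), the linear term in (2.2) adds $O(\delta^{1/2}\delta^{1/2-w'})$ to the first expression.

2) Apply Cauchy's estimates on the circles $|t|=t_0$ and $|t|=\delta^w$. For (3.2), note that $(p-1)G=[t^{p-2}]D\Theta(u+ty)[y]$ and $D_yG[y']=[t^{p-2}]D\Theta(u+ty)[y']$. ∎

Lemma 3.1 alone bounds both derivatives in the next lemma by $O(\delta^{w-w'})$. Convexity supplies an additional factor.

**Lemma 3.2.** Under the assumptions of Lemma 3.1, let $w'<w$. Then

$$\begin{aligned}D_u\langle H(u,y),y'\rangle\,[\delta^{w''}y'']&=\delta^{w-w'}\,O\big(\delta^{w''w'/w}\big),\\ D_y\langle H(u,y),y'\rangle\,[\delta^{w''-w}y'']&=\delta^{w-w'}\,O\big(\delta^{(w''-w)w'/w}\big).\end{aligned} \tag{3.3}$$

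**Proof.**

1) Put $T=\delta^{w-w'}\ge\delta^w$ and $\varphi(t)=D^2\Theta(u+ty)[y',y']$. For $k\le p-2$, Lemma 3.1 gives

$$[t^k]\varphi=O(\delta^{(p-k)w-2w'})=O(T^{p-k}).$$

Hence $\varphi(t)=at^{p-1}+O(T^p)$ on $[-T,T]$, where $a=[t^{p-1}]\varphi$. The number $p-1$ is odd, and $\varphi(\pm T)\ge0$ by convexity. So $aT^{p-1}=O(T^p)$, and $\varphi=O(T^p)$ on $[-T,T]$.

2) On the same interval, $D^2\Theta(u+ty)[y'',y'']=O(T^{p-2pw''})$ by (3.1). The Cauchy–Schwarz inequality for the positive semidefinite form $D^2\Theta$ gives

$$\chi(t):=D^2\Theta(u+ty)[y',y'']=O(T^{p-pw''}),\qquad t\in[-T,T].$$

The Taylor polynomial of $\chi$ of degree $p-1$ differs from $\chi$ by $O(T^p)$, so it obeys the same bound. Rescaling to $[-1,1]$ and using the equivalence of norms on polynomials of this degree, we get

$$[t^k]\chi=O(T^{p-k-w''/w}),\qquad k<p.$$

3) The left sides of (3.3) are $\delta^{w''}[t^{p-1}]\chi$ and $\delta^{w''-w}[t^{p-2}]\chi$. It remains to substitute $T=\delta^{w-w'}$. ∎

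## 4. Sequential extrapolation with a vector of parameters

The quantities $G$ and $H$ involve derivatives of order $p-1$ and $p$. Nevertheless they can be estimated at a cost independent of $p$.

**Lemma 4.1.** Let $\psi$ be holomorphic for $|t|\le t_0$, with $\psi(t)=O((|t|+\tau^2)^{p-1})$, where $\tau>0$ is small. Let its values at $\tau,2\tau,\dots,7\tau$ be known with errors $O(\tau^{p+3})$. Interpolate the resulting values of $t^{4-p}\psi(t)$ by a polynomial of degree at most 6. Then the coefficients of $t^3$ and $t^2$ in this polynomial differ from $[t^{p-1}]\psi$ and $[t^{p-2}]\psi$, respectively, by $O(\tau^4)$.

**Proof.** Put $a_k=[t^{p-1+k}]\psi$, with $a_k=0$ for $k<1-p$. Cauchy's estimates on $|t|=\tau^2$ and $|t|=t_0$ give $a_k\tau^k=O(\tau^{|k|})$ for $k<0$ and $|a_k|\le Ct_0^{-k}$ for $k\ge0$. Therefore

$$(\nu\tau)^{1-p}\psi(\nu\tau)=\sum_{k=-3}^{3}(a_k\tau^k)\,\nu^k+O(\tau^4)\qquad\forall\nu=\overline{1,7}.$$

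The errors in the data also contribute $O(\tau^4)$. Interpolation amounts to solving these seven equations without the remainders. Their matrix $(\nu^k)$ is fixed and nonsingular, so each $a_k\tau^k$ is found with error $O(\tau^4)$. Take $k=0$ and $k=-1$. ∎

From now on, gradients of $U$ are assumed to be available with errors $O(\delta^2)$.

Each class $I$, of order $p=1/w$, has its own parameter $\tau=\delta^{w/2}$. To *measure* the class, apply the interpolation of Lemma 4.1 to

$$\psi_{ij}(t)=\langle\nabla_uU(u+tv_i,\lambda),v_j\rangle,\qquad i\in I,\quad p_j\ge p.$$

This takes $7|I|$ gradients. Let $\hat M_{ij}$ be the estimate of $[t^{p-1}]\psi_{ij}$, and let $\hat G_i$ be the estimate of $[t^{p-2}]\psi_{ii}$ divided by $p-1$. For a state of level $\delta$, Lemmas 3.1 and 4.1 give

$$\hat M_{ij}=\langle H(u,v_i),v_j\rangle+O(\delta^{2w}),\qquad \hat G_i=G(u,v_i)+O(\delta^{2w}), \tag{4.1}$$

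the second relation for $p\ge4$. The block $(\hat M_{il})_{i,l\in I}$ tends to the matrix of Lemma 2.1 c), so its inverse is bounded.

We use two operations. Each begins with a new measurement of $I$.

- *Alignment.* For each $j$ with $p_j>p$, solve $\sum_{l\in I}\hat M_{il}\theta_{lj}=\hat M_{ij}$, $i\in I$, and replace $v_j$ by $v_j-\sum_{l\in I}\theta_{lj}v_l$.
- *Correction.* Solve $\sum_{l\in I}\hat M_{il}\sigma_l=\hat G_i$, $i\in I$, and replace $u$ by $u-\sum_{l\in I}\sigma_lv_l$.

Put $\rho=\sqrt{5/4}>1.1$. A *sweep* with parameter $\delta$ consists of three steps. Whenever several classes are aligned or corrected, they are taken in order of decreasing weight.

4-1°. Go through the numbers $\omega\in\{\frac14\rho^{-g}:g=0,1,\dots\}$ in increasing order, skipping those for which $W=\{i:\omega\le w_i<5\omega/4\}$ is empty. For each remaining $\omega$, align the classes with weights in $[\omega,4\omega)$, and then correct the classes contained in $W$.

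4-2°. Make one Newton step for the equations

$$\langle\nabla_uU,v_i\rangle=0\ \ (p_i=2),\qquad\nabla_\lambda U=0.$$

The unknowns are $\lambda$ and the displacements of $u$ along the vectors $v_i$ of order 2. The Jacobian is computed by forward differences with step $\delta^{1/2}$. This step is omitted if no order equals 2.

4-3°. Align all classes.

**Lemma 4.2.** Let a state have level $\delta$, and let some classes be aligned in order of decreasing weight. Then the new state has level $\delta$, and for every $i$ in these classes

$$\langle H(u,v_i),v_j\rangle=O(\delta^{2w_i})\qquad\text{whenever }w_j<w_i. \tag{4.2}$$

**Proof.** By (3.2) and (4.1), $\theta_{lj}=O(\delta^{w_l-w_j})$. So the new $v_j$ lies in $B_j$ and has weight $w_j$. Relation (4.2) follows from (4.1) immediately after the class of $i$ is aligned. Later alignments leave $v_i$ unchanged and replace $v_j$ by a bounded combination of vectors that satisfy (4.2). ∎

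Write $\bar\delta=\delta^\rho$. Level $\bar\delta$ implies level $\delta$.

**Lemma 4.3.** Let a state have level $\delta$, and let $\zeta_k=O(\bar\delta^{w_k})$ for $0<w_k<\omega$. After the operations of 4-1° for this $\omega$, the state has level $\delta$, and $\zeta_k=O(\bar\delta^{w_k})$ for $0<w_k<\rho\omega$.

**Proof.** If $W$ is empty, there is nothing to prove.

1) We construct a point and a frame for comparison. Let $u^\circ$ be obtained from $u$ by setting to zero the coordinates with $w_k\ge\omega$. This point has level $\bar\delta$. Start from the frame $e$ and align all classes at $u^\circ$, using the exact values of $H$ instead of measurements. The proof of Lemma 4.2 and (3.2), both at level $\bar\delta$, give a frame $v^\circ$ of level $\bar\delta$ with

$$\langle H(u^\circ,v_i^\circ),v_j^\circ\rangle=0\ \ (w_j<w_i),\qquad G(u^\circ,v_i^\circ)=O(\bar\delta^{w_i}). \tag{4.3}$$

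2) Let $v$ be the frame of the method after its alignments. Write

$$v_j=v_j^\circ+\sum_{w_k>w_j}\Delta_{kj}\,\delta^{w_k-w_j}v_k^\circ,\qquad\Delta_{kj}=O(1).$$

Let $\Delta_k$ be the largest of the numbers $|\Delta_{kj}|$ with $\omega\le w_j<w_k$, or zero if there are none. We claim that

$$\Delta_k=O\big(\delta^{\min\{\omega,\;4\omega-w_k\}/4}\big). \tag{4.4}$$

This is trivial for $w_k\ge4\omega$. We proceed by induction over decreasing weights.

Let $I$ be a class of weight $w<4\omega$, let $i\in I$, and let $\omega\le w_j<w$. Then (4.2) holds, and $w_j/w>1/4$. Move the pair $(u,v_i)$ to $(u^\circ,v_i^\circ)$ along a segment. Lemma 3.2, with $y'=v_j$, applies uniformly on this segment. Since $u-u^\circ=\sum_{w_k\ge\omega}O(\delta^{w_k})e_k$, we obtain

$$\delta^{w_j-w}\langle H(u^\circ,v_i^\circ),v_j\rangle=O\Big(\delta^{\omega/4}+\sum_{w_k>w}\Delta_k\,\delta^{(w_k-w)/4}\Big). \tag{4.5}$$

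By (4.3), the left side equals

$$\sum_{w_k\ge w}\Delta_{kj}\,\delta^{w_k-w}\langle H(u^\circ,v_i^\circ),v_k^\circ\rangle.$$

The terms with $w_k>w$ are absorbed by the right side of (4.5). The remaining terms involve a matrix, indexed by $i,k\in I$, with bounded inverse. So the right side of (4.5) bounds $\Delta_k$ for $k\in I$. Substituting the induction hypothesis gives (4.4).

3) Let $i\in W$. The coefficient of $v_k^\circ$ in $v_i-v_i^\circ$ is $O(\delta^{w_k-w_i+\omega/4})$ if $w_k\le3\omega$, by (4.4). If $w_k>3\omega$, it is $O(\delta^{w_k-w_i})=O(\delta^{7\omega/4})$. Using (4.3) and the last estimate in (3.2), we get

$$v_i-v_i^\circ=O(\delta^{\omega/4}),\qquad G(u^\circ,v_i)=O(\beta_i),\qquad\text{where }\beta_i=\bar\delta^{w_i}+\delta^{5\omega/4}. \tag{4.6}$$

Note that $\beta_i=O(\delta^{w_i})$.

4) Now consider the corrections. Write the current point as

$$u=u^\circ+\sum_{w_k\ge\omega}\xi_kv_k,\qquad\xi_k=O(\delta^{w_k}).$$

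We show by induction that correcting a class $I\subseteq W$ makes $\xi_i=O(\beta_i)$ for $i\in I$. In particular, it preserves level $\delta$.

Just before this correction, Taylor's formula gives

$$G(u,v_i)=G(u^\circ,v_i)+\sum_k\xi_k\langle H(u,v_i),v_k\rangle+O(\delta^{2\omega}).$$

Each term with $k\notin I$ is $O(\beta_i)$:

- If $w_k\ge5\omega/4$, then $\xi_k=O(\delta^{5\omega/4})$.
- If $k\in W$ and $w_k>w_i$, then $\xi_k=O(\beta_k)$ by induction.
- If $w_k<w_i$, then $\xi_k=O(\delta^\omega)$ and $\langle H(u,v_i),v_k\rangle=O(\delta^\omega)$. Indeed, (4.2) held before the corrections, and $u$ has since moved by $O(\delta^\omega)$.

By (4.1) and (4.6), it follows that $\hat G_i=\sum_{l\in I}\hat M_{il}\xi_l+O(\beta_i)$. Hence $\xi_i-\sigma_i=O(\beta_i)$, as required.

5) Let $k\in W$. After all corrections, $\zeta_k=\sum\xi_i(v_i)_k$, where the sum is over $i\in W$ with $w_i\le w_k$. By (4.6), $(v_i)_k=O(\bar\delta^{w_k-w_i}+\delta^{\omega/4})$. Therefore $\zeta_k=O(\beta_k)$. If $w_k<\rho\omega$, then $\rho w_k<5\omega/4$, and so $\beta_k=O(\bar\delta^{w_k})$. The coordinates with $w_k<\omega$ have not changed. ∎

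Call a state *$\delta$-accurate* if it satisfies the estimates defining level $\delta$ with constant 1.

**Theorem 4.1.** Let the errors in the gradients of $U$ be at most $K_0\delta^2$, where $K_0$ is fixed. For all sufficiently small $\delta$, a sweep takes every $\delta$-accurate state to a $\delta^{1.1}$-accurate state. It uses at most $115r$ gradients.

**Proof.**

1) The hypothesis of Lemma 4.3 holds trivially for $\omega\le w_r$. By induction on $\omega$, after 4-1° the state has level $\delta$, and $\zeta_k=O(\bar\delta^{w_k})$ for all $k\le r$ with $p_k\ge4$.

2) At $(u^*,\lambda^*)$, the Jacobian of the system in 4-2° is

$$\begin{pmatrix}M&N^{\mathrm T}\\N&0\end{pmatrix}.$$

Here $M$ is positive definite by convexity and Lemma 2.1 c), and $N$ has full row rank by Lemma 2.1 b). So this matrix is nonsingular.

Let $u^\circ$ be $u$ with its coordinates of order 2 set to zero. This point has level $\bar\delta$. By Lemma 2.1 a) and b), the residual of the system at $(u^\circ,\lambda^*)$ is $O(\bar\delta^{1/2})$. The current pair is within $O(\delta^{1/2})$ of $(u^\circ,\lambda^*)$, and the computed Jacobian has error $O(\delta^{1/2})$. Hence the new pair is within $O(\bar\delta^{1/2}+\delta)$ of $(u^\circ,\lambda^*)$. Thus $u$ now has level $\bar\delta$, and $\lambda-\lambda^*=O(\bar\delta^{1/2})$.

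3) After 4-3°, relation (4.2) holds for all classes. We show, by induction over decreasing weights, that $v_j$ has weight $w_j$ at level $\bar\delta$.

For $w_i>w_j$ put $H_{ik}=\langle H(u,v_i),e_k\rangle$. By the induction hypothesis and (3.2), $H_{ik}=O(\bar\delta^{w_i-w_k})$. Then (4.2) becomes

$$\sum_{w_k>w_j}H_{ik}(v_j)_k=O(\bar\delta^{w_i-w_j}),\qquad w_i>w_j.$$

The matrix of this system tends to a block triangular matrix with nonsingular diagonal blocks. The matrix $(\bar\delta^{w_k-w_i}H_{ik})$ is bounded and has the same determinant, so its inverse is bounded. This gives $(v_j)_k=O(\bar\delta^{w_k-w_j})$.

The state therefore has level $\delta^\rho$. Since $\rho>1.1$, it is $\delta^{1.1}$-accurate for small $\delta$.

4) Since $\rho^{13}>4$, each class is aligned at most 13 times in 4-1°. It is corrected at most twice, and it is aligned once in 4-3°. These measurements take at most $16\cdot7r$ gradients. Step 4-2° takes at most $2r+1\le3r$, because $|J'|\le r$. ∎

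The following example compares a correction with the linear extrapolation of [1].

**Problem 1.** *Minimize $(x-a)^p/p$ subject to $x\ge0$, where $a>0$ and $p\ge4$ is even.*

**Solution.** For a feedback function $\tau\Psi(x)$ with $\Psi(a)\ne0$, the trajectory of [1] is given by $\tau(x)=-(x-a)^{p-1}/\Psi(x)$. A linear extrapolation step replaces $x$ by $x-\tau(x)/\tau'(x)$. It multiplies the error by a factor that tends to $(p-2)/(p-1)$.

In our construction $G=x-a$ and $H=1$. If $|x-a|\le\tau^2$, a correction reduces the error to $O(\tau^4)$, using seven values of the derivative for every $p$.

## 5. The complete method and its cost

**Theorem 5.1.** There is a deterministic method, using only $n$, $m$ and calls, with the following property. For every problem (1.1) that satisfies the three assumptions of Section 1, its approximations converge to a solution $x^*$. Moreover, there is a constant $C$, depending on the problem, such that for $0<\varepsilon\le1/2$ all approximations produced after $900\,n\log_2\log_2(1/\varepsilon)+C$ calls lie within $\varepsilon$ of $x^*$.

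**Proof.**

1) A *scheme* consists of:

- a rational point $x^0$, a rational $\delta_0\in(0,1)$, and integers $q\ge0$ and $K\ge1$;
- for each stage $s<q$, an index set $J_s$ with a marked element, even orders $2\le p_1\le\dots\le p_{r_s}$, and a rational initial state $(u,\lambda,v)$ in dimension $d_s$.

We require $d_0=n$, $d_{s+1}=d_s-r_s\ge0$, $r_s\ge1$ and $|J_s|\le r_s+1$. There are countably many schemes.

Let $P$ be the largest finite order in the scheme, or 2 if $q=0$. Put

$$\delta_{k+1}=\delta_k^{1.1},\qquad\delta_{k,s}=\delta_k^{(2P)^{q-1-s}},\qquad\varepsilon_k=K\delta_k^{1/P}.$$

Iteration $k=0,1,\dots$ of the scheme starts with $\hat\pi_0(u)=x^0+u$. For $s=0,\dots,q-1$ it makes one sweep on the state of stage $s$, with parameter $\delta_{k,s}$, using the function (2.1) built from $f_i\circ\hat\pi_s$, $i\in J_s$. From the new state it forms

$$\hat\pi_{s+1}(y)=\hat\pi_s\Big(u+\sum_jy_jv_{r_s+j}\Big).$$

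The approximation produced is $x_k=\hat\pi_q(0)$. Since $\sum r_s\le n$, an iteration takes at most $115n$ calls.

2) Take $x^0$, the index sets and the orders from Lemma 2.2, and take $\delta_0$ small. By Lemma 2.1 d), the initial states can be chosen rational and $\delta_{0,s}$-accurate.

Suppose that the state of each stage $s'<s$ is $\delta_{k,s'}$-accurate. Then the coefficients of $\hat\pi_s-\pi_s$ are

$$O\Big(\sum_{s'<s}\delta_{k,s'}^{1/P}\Big)=O(\delta_{k,s}^2),$$

with a constant independent of $k$ and $\delta_0$. The errors in the gradients used at stage $s$ obey the same bound, so Theorem 4.1 applies. By induction on $k$ and $s$, after iteration $k$ the state of each stage $s$ is $\delta_{k+1,s}$-accurate. Consequently,

$$x_k-\pi_q(0)=O(\delta_k^{1/P}),\qquad\pi_q(0)\in S. \tag{5.1}$$

3) To reject unsuitable schemes, we add tests. Put $\gamma=\max\{0,f_1,\dots,f_m\}$, fix a sequence $a_k$ dense in the unit ball, and put $y_k=x_k+a_k/K$. After iteration $k$ we require $x_k,y_k\in\Omega$ and

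$$\|x_k-x_{k-1}\|\le\varepsilon_{k-1}\ \ (k\ge1),\qquad\gamma(x_k)\le\varepsilon_k, \tag{5.2}$$

$$f_0(x_k)\le f_0(y_k)+K\gamma(y_k)^{1/K}+\varepsilon_k. \tag{5.3}$$

This takes two more calls. The method runs the schemes one after another in a fixed enumeration. It abandons a scheme when a test fails, a linear system is singular, or a call falls outside $\Omega$.

4) The scheme of step 2) passes all tests if $\delta_0$ is small and $K$ is large. For (5.2) this follows from (5.1).

For (5.3) we use the Łojasiewicz inequality [13, Theorem 6.4]. It states that if $\varphi$ and $\gamma$ are continuous subanalytic functions on a compact ball, and $\varphi$ vanishes wherever $\gamma$ does, then $|\varphi|\le C|\gamma|^\alpha$ for some $C,\alpha>0$.

Apply this to $\varphi=\max\{0,f^*-f_0\}$ on a closed ball in $\Omega$ centred at $\pi_q(0)$. For all large $K$ we get $f^*\le f_0+K\gamma^{1/K}$ on this ball. The ball contains all $x_k$ and $y_k$ when $\delta_0$ is small and $K$ is large. Now (5.1) gives (5.3).

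5) Hence, after finitely many calls, the method reaches a scheme that it never abandons. This need not be the scheme of step 2). By (5.2), its approximations converge to a point $x^*$, and $\|x_k-x^*\|=O(\varepsilon_k)$.

Every point of the ball of radius $1/K$ about $x^*$ is a limit point of the sequence $y_k\in\Omega$. Since $\Omega$ is open and convex, it contains the interior of this ball. By (5.2), $x^*$ is feasible. Passing to the limit in (5.3) along subsequences gives $f_0(x^*)\le f_0(y)$ for every feasible $y$ in the open ball. By convexity, $x^*\in S$.

Finally, $\varepsilon_k=K\delta_0^{1.1^k/P}$. So the accuracy $\varepsilon$ is reached and kept after $\log_2\log_2(1/\varepsilon)/\log_2 1.1+O(1)$ iterations. Each takes at most $117n$ calls, and $117/\log_2 1.1<900$. ∎

The lower bound uses the classical device of perturbing a function without changing the answers already given; compare [14].

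**Theorem 5.2.** For every $n\ge1$ and every deterministic method based on calls, there is a strongly convex analytic function on the open unit ball $\Omega\subset E^n$, with minimizer $x^*\in\Omega$, on which the method needs at least

$$\frac{n}{2\log_2(2n+1)}\log_2\log_2\frac1\varepsilon-C$$

calls to come within $\varepsilon\le1/2$ of $x^*$. The constant $C$ is independent of $\varepsilon$.

**Proof.**

1) List the approximations and the call points alternately as $z_1,z_2,\dots$, so that $z_{2N+1}$ is the approximation after $N$ calls. Points outside $\Omega$ are replaced in the list by $0$. They give no information, and they will be far from $x^*$.

Divide the list into blocks of $n$ points. Let $l_k$ be an affine function with unit gradient that vanishes at $z_k$ and at the earlier points of its block. Let $Q_k$ be the product of the squares $l_{bn}^2$ over all $b\ge1$ with $bn<k$, multiplied by $l_{k-1}$ unless $k$ begins a block. Then $Q_kl_k$ and its gradient vanish at $z_1,\dots,z_{k-1}$.

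This product has at most $2k$ factors, each bounded by 3 on the complex ball of radius 2. So there is $B=B(n)\ge1$ such that $|Q_kl_k|\le B^k$ on that ball, and the first two derivatives of $Q_k$ and $Q_kl_k$ have norms at most $B^k$ on $\Omega$.

Define $\eta_k$ recursively as $(100B)^{-k}$ times the product obtained from $Q_k$ by replacing each factor $l_i$ with $\eta_i/8$. Then $\eta_k\le\eta_{k-1}/100$.

2) We construct functions

$$F_k(x)=\tfrac12\|x\|^2+\sum_{i\le k}\alpha_iQ_i(x)l_i(x),\qquad|\alpha_i|\le(100B)^{-i},$$

and answer a call at $z_k$ according to $F_k$. Their Hessians on $\Omega$ are within $1/99$ of the identity, and their minimizers $c_k$ have norm at most $1/99$. We ensure that

$$|l_k(c_k)|\ge\eta_k/4,\qquad\|c_k-c_{k-1}\|\le2\eta_k. \tag{5.4}$$

These inequalities imply $|l_i(c_k)|\ge\eta_i/8$ for all $i\le k$.

If $|l_k(c_{k-1})|\ge\eta_k/4$, put $\alpha_k=0$. Otherwise put $\alpha_k=\eta_k/Q_k(c_{k-1})$, which obeys the required bound by induction. Then $\nabla F_k(c_{k-1})$ is within $\eta_k/400$ of $\eta_k\nabla l_k$. Hence $c_k-c_{k-1}$ is within $\eta_k/10$ of $-\eta_k\nabla l_k$, and (5.4) follows.

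3) The functions $F_k$ converge uniformly on the complex ball. Their limit is analytic, strongly convex on $\Omega$, and agrees with all the answers. Its minimizer satisfies $\|z_k-x^*\|\ge|l_k(x^*)|\ge\eta_k/8$.

The sums $\Lambda_a=\sum_{b\le a}\ln(8/\eta_{bn})$ satisfy $\Lambda_{a+1}\le(2n+1)\Lambda_a+O(a+1)$. So $\Lambda_a=O((2n+1)^a)$, and

$$\ln\frac1{\|z_{2N+1}-x^*\|}\le C'(2n+1)^{2N/n}.$$

Taking logarithms completes the proof. ∎

## 6. A note about the practical use of the method

Theorem 5.1 is an asymptotic statement. Its constant $C$ includes the search through schemes and may be enormous. An implementation would need to estimate the index sets, orders and initial states directly, perhaps from the saddle trajectory of [1]. We have not studied this and have made no numerical experiments.

Degeneracy also affects the working precision. A sweep tolerates errors of order $\delta^2$, while the distance to the solution may be of order $\delta^{1/P}$. What is independent of the degeneracy is the asymptotic number of calls needed to double the number of correct digits.

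The same tolerance allows gradients to be replaced by forward differences with step $\delta_{k,0}^2$. Thus Theorem 5.1 also holds when only function values are available, with its leading term multiplied by $n+1$.

The gap of order $\log n$ between Theorems 5.1 and 5.2 remains open.
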